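\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rev}{rev}

\begin{document}
\title{Interleaving Makes UT-AMP Converge for Any Matrix and Any Gaussian Priors}
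\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing with unitary transformation (UT-AMP) converges for
any matrix $\A$ when the unknowns have Gaussian priors with a common variance.
When the variances differ, convergence depends on which variance is paired with
which column of $\A$. In this work, we ask whether a good pairing always exists,
and prove that it does. For any $\A$, any noise level and any prior variances,
there is an interleaver under which the unmodified, undamped algorithm converges
geometrically, and it can be found with polynomially many arithmetic operations.
For circulant matrices of size $2^n$ with a single-peaked frequency response, one
explicit interleaver serves all channels and all noise levels: sort the variances
and place them in bit-reversed order. In contrast, a uniformly random interleaver
can fail on such channels with probability tending to one, and no single
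interleaver serves all circulant matrices.
\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{T-AMP}, introduced by Guo and Xi \cite{gx}, is a low-complexity
algorithm for recovering a length-$N$ vector $\x$ with independent elements from
\begin{equation}
\y=\A\x+\mathbf{n}, \label{model}
\end{equation}
where $\A\neq\mathbf 0$ is $M\times N$ and $\mathbf n$ is white Gaussian noise of
variance $\sigma^2>0$. It uses the singular value decomposition
$\A=\mathbf U\La\V$ to rotate the observation, and then runs approximate message
passing (AMP) with two of its variance vectors averaged. It grew out of frequency
domain equalization \cite{eq}, and has been applied to bilinear recovery
\cite{bi} and to sparse Bayesian learning \cite{sbl}, where the priors are
Gaussian with widely different variances.

For Gaussian priors with a common variance, Rangan \emph{et al.} \cite{rsfs}
determined when scalar stepsize AMP converges. For unequal variances they gave a
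sufficient condition, which can always be met by damping. UT-AMP is undamped, and
Theorem 1 of \cite{gx} states that it converges for every $\A$ under Gaussian
priors. However, the proof in \cite{gx} multiplies all elements of the new
estimate by the same averaged variance, and this step requires equal prior
variances. The restriction cannot be dropped, as an example in Section III shows.
Other guarantees for general singular values rely on randomness. Orthogonal and
vector AMP \cite{oamp,vamp} are analyzed for randomly rotated matrices in the
large system limit. Random multiplexing \cite{rm} supplies such randomness at the
transmitter, and interleavers that imitate it are proposed in \cite{egit}.

In this work, we study a freedom which, to our knowledge, has not been examined
for UT-AMP. We replace (\ref{model}) with
\begin{equation}
\y=\A\bm\Pi\x+\mathbf n, \label{imodel}
\end{equation}
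where the permutation matrix $\bm\Pi$ is an interleaver, e.g., an assignment of
symbols with different powers to time slots or antennas. Is there always a
$\bm\Pi$ for which UT-AMP converges? The question is suggested by the two averages
in \cite{gx}, which make all the stepsizes independent of $\bm\Pi$. For scalar
stepsize AMP the answer is no, since it can diverge with equal variances
\cite{rsfs}, where interleaving has no effect.

We prove that for UT-AMP the answer is yes, for every matrix of every size and
every list of variances, with an explicit convergence factor (Theorem 1). The
averages enforce a trace identity, and this identity is exactly what is needed to
apply the interlacing families and finite free convolutions with which Marcus,
Spielman and Srivastava obtained Ramanujan graphs \cite{mss1,mss4,ffc}. For
circulant matrices with a single-peaked response, a different argument shows that
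bit reversal always works (Theorem 2). We also show that random interleaving can
fail, that the interleaver must in general depend on $\A$, and that the bound
behind Theorem 1 cannot be improved by any constant factor (Theorem 3).

Notations: Vectors and matrices are bold, and may be real or complex. We write
$(\cdot)^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral
norm, $\succeq$ for the semidefinite order, and $\cdot$ and $./$ for elementwise
operations. The unitary discrete Fourier transform matrix is $\F$. For
$\bP,\Q\succeq\mathbf 0$, the largest eigenvalue of the product is
\begin{equation}
\lmax(\bP\Q)=\|\bP^{1/2}\Q\bP^{1/2}\|=\|\Q^{1/2}\bP\Q^{1/2}\|, \label{lmax}
\end{equation}
which is monotone, subadditive and positively homogeneous in each factor. Indices
run from $1$ to $N$, except for circulant matrices, where they run over
$\mathbb Z_N=\{0,\dots,N-1\}$.

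\section{UT-AMP with Gaussian Priors}

Let the prior means be $\mu_j$ and the prior variances be $v_j>0$. It is
convenient to regard $\bm\Pi\x$ in (\ref{imodel}) as the unknown and to call it
$\x$ again. Thus $\A$ is fixed, an interleaver is a permutation $\pi$, and
$x_j\sim\mathcal N(\mu_{\pi(j)},v_{\pi(j)})$. We denote the permuted mean and
variance vectors by $\bm\mu_\pi$ and $\mathbf v_\pi$. Algorithm 1 is the algorithm
of \cite{gx} written for these priors.

\begin{algorithm}
\caption{UT-AMP with Gaussian Priors}
Let $\mathbf r=\mathbf U^H\y$, $\bm\lambda=\La\La^H\mathbf 1$ and
$\s^{-1}=\mathbf 0$. Choose $\tau_x^0>0$ and $\x^0$. For $t=0,1,\dots$

1. $\bm\tau_p=\tau_x^t\bm\lambda$, \quad
$\mathbf p=\La\V\x^t-\bm\tau_p\cdot\s^{t-1}$

2. $\bm\tau_s=\mathbf 1./(\bm\tau_p+\sigma^2\mathbf 1)$, \quad
$\s^t=\bm\tau_s\cdot(\mathbf r-\mathbf p)$

3. $1/\tau_q^t=\bm\lambda^H\bm\tau_s/N$, \quad
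$\mathbf q=\x^t+\tau_q^t\V^H\La^H\s^t$

4. $\bG_t=\Diag\big(\mathbf v_\pi./(\mathbf v_\pi+\tau_q^t\mathbf 1)\big)$

5. $\tau_x^{t+1}=\tau_q^t\tr(\bG_t)/N$, \quad
$\x^{t+1}=\bm\mu_\pi+\bG_t(\mathbf q-\bm\mu_\pi)$
\end{algorithm}

The scalars $\tau_x^t$ and $\tau_q^t$ tend to the unique positive fixed point
$(\tau_x,\tau_q)$ of their recursion, which does not depend on $\pi$ (see
Appendix A). With $\bH=\A^H\A/\sigma^2$, define
\begin{equation}
\bG=\Diag\big(\mathbf v_\pi./(\mathbf v_\pi+\tau_q\mathbf 1)\big),\qquad
\B=\tau_x\bH(\I+\tau_x\bH)^{-1},\qquad \alpha=\tau_x/\tau_q .
\end{equation}
The two averages, in Lines 3 and 5, give the trace identity
\begin{equation}
\tr\B=\tr\bG=N\alpha. \label{trace}
\end{equation}
Only the order of the diagonal of $\bG$ depends on $\pi$. In particular,
\begin{equation}
\rho=\max\{\|\bG\|,\|\B\|\}<1
\end{equation}
is the same for all interleavers.

Let $\hat\x$ be the exact posterior mean. We say that UT-AMP \emph{converges with
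factor $\rho$} if $\limsup_t\|\x^t-\hat\x\|^{1/t}\le\rho$ for all $\y$, $\x^0$ and
$\tau_x^0$. We say that it \emph{diverges} if, for every $\tau_x^0$, the sequence
$\x^t$ is unbounded for Lebesgue almost every $(\y,\x^0)$. Both are tested with the
function
\begin{equation}
\kappa(R)=\frac R\alpha\,
\lmax\Big(\bG(R\I+\bG)^{-1}\;\B(R\I+\B)^{-1}\Big),\qquad R\ge\rho. \label{kappa}
\end{equation}

\begin{lem}
The function $\kappa$ is non-increasing. If $\kappa(\rho)<1$, UT-AMP converges
with factor $\rho$. If $\kappa(1)>1$, it diverges.
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

\section{Interleaved UT-AMP and Its Convergence}

\subsection{Design of the Interleavers}

We need to order the diagonal of $\bG$ so that $\kappa(\rho)<1$. For a generic
$\A$, define
\begin{equation}
\xi_j=\alpha\Big(1+\frac{\tau_q}{v_j}\Big),\qquad
\X_\pi=\Diag(\xi_{\pi(1)},\dots,\xi_{\pi(N)})=\alpha\bG^{-1},\qquad
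\Y=(\rho+\alpha)(\rho\I+\B)^{-1}. \label{XY}
\end{equation}
It will be enough to have $\X_\pi+\Y\succ\I$, i.e., to make all roots of
\begin{equation}
h_\pi(z)=\det\big((z-1)\I+\X_\pi+\Y\big)
\end{equation}
negative. Algorithm 2 fills the positions one at a time, while keeping this
property for the average of $h_\pi$ over all completions.

\begin{algorithm}
\caption{Interleaver for a Generic Matrix}
For $k=1,\dots,N$

1. For each unused index $i$, compute $h_{k,i}$, the average of $h_\pi$ over all
permutations that have the values $\pi(1),\dots,\pi(k-1)$ already chosen and
$\pi(k)=i$.

2. Set $\pi(k)$ to any $i$ for which all $N+1$ coefficients of $h_{k,i}$ are
positive.
\end{algorithm}

For circulant matrices there is a much simpler candidate. Let $N=2^n$, and let
$\rev(i)$ be the integer whose $n$ binary digits are those of $i$ in reverse
order. The \emph{sorted bit-reversal interleaver} labels the variances so that
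$v_0\ge v_1\ge\dots\ge v_{N-1}$, and puts $v_i$ in position $\rev(i)$. We call
$\A$ \emph{single-peaked} if
\begin{equation}
\A^H\A=\F^H\Diag(f_0,\dots,f_{N-1})\F
\end{equation}
and every nonempty set $\{k:f_k>s\}$ is an arc, i.e., a set of cyclically
consecutive elements of $\mathbb Z_N$.

\textbf{Remarks}:
\begin{itemize}
\item An interleaver is applied before the measurement is taken, so it is part of
the system design. It leaves the iteration and its cost unchanged.
\item Algorithm 2 does not use $\y$, so it is run once for given $\A$, $\sigma^2$
and variances. Sorted bit reversal uses only the ranking of the variances.
\item Single-peaked matrices include the circulant matrices of all channels with
two adjacent taps, their powers, and ideal filters with one passband. They may be
singular or arbitrarily ill-conditioned. Moreover, for any $\A$ with decreasingly
ordered singular values, the precoded matrix $\A\V^H\F$ is single-peaked.
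\end{itemize}

\subsection{Convergence of Interleaved UT-AMP}

\begin{thm}
For any $\A$, any $\sigma^2$ and any Gaussian priors, Algorithm 2 returns an
interleaver with
\begin{equation}
\kappa(\rho)\le\frac{\rho}{\rho+\alpha}<1. \label{main}
\end{equation}
With this interleaver, UT-AMP converges with factor $\rho$. Given $\tau_x$,
Algorithm 2 needs $O(N^5)$ exact arithmetic operations and comparisons on the
variances and the entries of $\bH$.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

\begin{thm}
Let $N=2^n$. With the sorted bit-reversal interleaver, UT-AMP converges with factor
$\rho$ for any single-peaked $\A$, any $\sigma^2$ and any Gaussian priors.
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

When the variances are equal, $\kappa$ does not depend on $\pi$, so Theorem 1
contains the convergence result of \cite{gx}. When they are not, the order matters.
Take $N=4096$, $\sigma^2=1$ and the single-peaked circulant channel with taps
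$(1,2,1)$. Let twelve variances be $1$ and the others be $2^{-10}$. UT-AMP diverges
if the twelve are adjacent (see Appendix D), and converges after sorted bit
reversal.

The next theorem rules out three natural strengthenings.

\begin{thm}
(a) Fix $\sigma^2$ and taps $c_0,\dots,c_{L-1}$ with
$\max_\omega|\sum_l c_le^{-\mathrm il\omega}|^2>2\sum_l|c_l|^2$, and let $\A$ be
their $N\times N$ circulant matrix. There are constants $\delta\in(0,1)$ and
$v_+>v_->0$ with the following property. If $\lfloor\delta N\rfloor$ variances are
$v_+$, the others are $v_-$, and the interleaver is uniformly random, then UT-AMP
diverges with probability tending to one as $N\to\infty$.

(b) Let $N\ge2^{16}$ and $\sigma^2=1$. Let three variances be $8$ and the others be
$2^{-10}$. For every interleaver, there is a circulant $\A$ with at most $36$
nonzero taps for which UT-AMP diverges.

(c) For every $\epsilon>0$, there are $\A$, $\sigma^2$ and Gaussian priors such
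that every interleaver has $\kappa(\rho)\ge\kappa(1)>1-\epsilon$ and
$\lmax(\bG\B)>(4-\epsilon)\alpha$.
\end{thm}
\begin{proof}
See Appendix D.
\end{proof}

Part (a) applies to the taps $(1,2,1)$. On this channel, therefore, the fraction of
good interleavers can tend to zero while sorted bit reversal remains one of them.
The cause is a long run of large variances, and $N$ may have to be very large
before such a run is likely. Part (b) shows that Theorem 2 does not extend to all
circulant matrices. Part (c) shows that even the best interleaver can be
arbitrarily close to the threshold of divergence. It also shows that Theorem 1
cannot be derived from the sufficient condition in \cite[Theorem 3]{rsfs}, which
reads $\lmax(\bG\B)<\alpha$ for the limiting stepsizes of UT-AMP.

\section{Conclusion}

We have shown that the convergence of UT-AMP for an arbitrary matrix extends to
arbitrary Gaussian prior variances once the unknowns are suitably interleaved. A
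good interleaver can be computed for any matrix, and for single-peaked channels of
size $2^n$ it is simply sorted bit reversal. Our proofs use the linearity of the
Gaussian estimator, and we do not know whether interleaving gives a similar
guarantee for other priors.

\appendices

\section{Proof of Lemma 1}

We first treat the variances, whose convergence is also noted in \cite{gx}
following \cite{rsfs}. Let $a(\tau)=\tr\big(\tau\bH(\I+\tau\bH)^{-1}\big)/N$. Then
$1/\tau_q^t=a(\tau_x^t)/\tau_x^t$ and $\tau_x^{t+1}=\psi(\tau_x^t)$, where
\begin{equation}
\psi(\tau)=\frac1N\sum_j\Big(\frac1{v_j}+\frac{a(\tau)}\tau\Big)^{-1}
\end{equation}
does not depend on $\pi$. Since $a(\tau)/\tau$ decreases, $\psi$ increases. Since
$a(\tau)$ increases from $0$, the ratio $\psi(\tau)/\tau$ decreases strictly from
$\infty$ to $0$. Hence $\psi$ has a unique positive fixed point $\tau_x$, and
$\tau_x^t$ tends to it monotonically.

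Next, we derive the error recursion. The posterior mean is
\begin{equation}
\hat\x=\bm\mu_\pi+\Diag(\mathbf v_\pi)\V^H\La^H\hat\s,\qquad
\hat\s=\big(\sigma^2\I+\La\V\Diag(\mathbf v_\pi)\V^H\La^H\big)^{-1}
(\mathbf r-\La\V\bm\mu_\pi), \label{post}
\end{equation}
and $\sigma^2\hat\s=\mathbf r-\La\V\hat\x$. Substitution shows that
$(\hat\s,\hat\x)$ is left unchanged by an iteration, whatever the value of
$\tau_x^t$. Put $\e^t=\x^t-\hat\x$, $\bu^t=\tau_x\V^H\La^H(\s^t-\hat\s)$ and
$\B_t=\tau_x^t\bH(\I+\tau_x^t\bH)^{-1}$. Then
\begin{equation}
\bu^t=\B_t\Big(\bu^{t-1}-\frac{\tau_x}{\tau_x^t}\e^t\Big),\qquad
\e^{t+1}=\bG_t\Big(\e^t+\frac{\tau_q^t}{\tau_x}\bu^t\Big). \label{err}
\end{equation}
This defines a linear map $\bC_t:(\bu^{t-1},\e^t)\mapsto(\bu^t,\e^{t+1})$ on the
space $\mathcal Z$ of pairs $(\bu,\e)$ with $\bu$ in the range of $\bH$. It is
invertible, because $\bG_t$ is invertible and $\B_t$ is invertible on that range.
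The maps $\bC_t$ converge to the map $\bC$ given by $\bu'=\B(\bu-\e)$ and
$\e'=\bG(\e+\bu'/\alpha)$.

Let $|\eta|=R>\rho$. Eliminating $\bu=-(\eta\I-\B)^{-1}\B\e$ shows that $\eta$ is
an eigenvalue of $\bC$ if and only if
\begin{equation}
\mathbf T(\eta)=\alpha(\eta\bG^{-1}-\I)+\eta\B(\eta\I-\B)^{-1}
\end{equation}
is singular.

\textbf{Case 1}: $\eta\ne-R$. Write $\eta=R\zeta^2$ with $|\zeta|=1$ and
$\operatorname{Re}\zeta>0$. Then
\begin{equation}
\bar\zeta\,\mathbf T(\eta)=\alpha(R\zeta\bG^{-1}-\bar\zeta\I)
+R\B(R\zeta\I-\bar\zeta\B)^{-1}.
\end{equation}
The Hermitian part of the first term is
$\alpha(\operatorname{Re}\zeta)(R\bG^{-1}-\I)\succ\mathbf 0$. The second term is a
normal matrix with eigenvalues $R\beta/(R\zeta-\beta\bar\zeta)$, where
$\beta\in[0,\rho]$ runs over the eigenvalues of $\B$. These have non-negative real
parts, as
$\operatorname{Re}(R\zeta-\beta\bar\zeta)=(R-\beta)\operatorname{Re}\zeta>0$. So
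the sum has a positive definite Hermitian part, and $\mathbf T(\eta)$ is
nonsingular.

\textbf{Case 2}: $\eta=-R$. With $\bP=\bG(R\I+\bG)^{-1}$ and
$\Q=\B(R\I+\B)^{-1}$,
\begin{equation}
-\frac1\alpha\bP^{1/2}\mathbf T(-R)\bP^{1/2}
=\I-\frac R\alpha\bP^{1/2}\Q\bP^{1/2}.
\end{equation}
This matrix is nonsingular if $\kappa(R)<1$, and singular if $\kappa(R)=1$.

For $g\ge0$, the function $\sqrt R\,g/(R+g)$ is non-increasing on $R\ge g$. Hence
$\sqrt R\,\bP$ and $\sqrt R\,\Q$ are non-increasing on $R\ge\rho$, and so is
$\kappa$ by (\ref{lmax}). Also, $\kappa$ is continuous and tends to $0$ as
$R\to\infty$.

Suppose that $\kappa(\rho)<1$. By the two cases, the spectral radius of $\bC$ is at
most $\rho$. For any $\epsilon>0$, there is a norm on $\mathcal Z$ in which $\bC$,
and hence $\bC_t$ for all large $t$, has operator norm below $\rho+\epsilon$. This
gives convergence with factor $\rho$.

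Suppose that $\kappa(1)>1$. Then $\kappa(R)=1$ for some $R>1$, and $-R$ is an
eigenvalue. Choose $1<R_1<R_2<R$ such that no eigenvalue has modulus in
$[R_1,R_2]$. Split $\z\in\mathcal Z$ as $\z_-+\z_+$ along the invariant subspaces
of the smaller and the larger eigenvalues, and choose norms on them with
$\|\bC\z_-\|\le R_1\|\z_-\|$ and $\|\bC\z_+\|\ge R_2\|\z_+\|$. On the cone
$\|\z_-\|\le\|\z_+\|$ we have, with $\epsilon_t\to0$,
\begin{equation}
\|(\bC_t\z)_+\|\ge(R_2-\epsilon_t)\|\z_+\|,\qquad
\|(\bC_t\z)_-\|\le(R_1+\epsilon_t)\|\z_+\|.
\end{equation}
So a nonzero trajectory that is in the cone at a sufficiently late time stays there
and grows exponentially. Such a trajectory exists, since every $\bC_t$ is
invertible. The initial states with bounded trajectories thus form a proper
subspace of $\mathcal Z$. By (\ref{post}), the affine map
\begin{equation}
(\y,\x^0)\mapsto(\bu^{-1},\e^0)=(-\tau_x\V^H\La^H\hat\s,\ \x^0-\hat\x)
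\end{equation}
is onto $\mathcal Z$, so the trajectory is unbounded for almost every $(\y,\x^0)$.
Finally, if $\e^t$ were bounded, $\bu^t$ would be bounded too, by (\ref{err}) and
$\sup_t\|\B_t\|<1$. Hence $\x^t$ is unbounded.

\section{Proof of Theorem 1}

The use of random swaps and finite free convolution below follows \cite{mss4}, and
the idea of making such an argument constructive by computing conditional expected
polynomials appears in \cite{cohen}. We need three published facts. A polynomial is
called stable if it does not vanish when all its variables have positive imaginary
parts.

\begin{itemize}
\item[(F1)] For Hermitian $\mathbf Z$, the polynomial
$\det(\Diag(z_1,\dots,z_N)+\mathbf Z)$ is stable and has real coefficients
\cite[Proposition 2.1]{wagner}. If $f$ is stable and affine in each variable, and
$\tilde f$ is obtained from $f$ by exchanging two variables, then every convex
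combination of $f$ and $\tilde f$ is stable (\cite{bbl}; see also
\cite[Section 4]{wagner}).
\item[(F2)] Suppose that all convex combinations of finitely many monic polynomials
of degree $N$ are real-rooted. Then the largest root of at least one of these
polynomials is at most the largest root of their average \cite[Section 4]{mss1}.
\item[(F3)] For a monic real-rooted $p$ of degree $N$, let $\mathcal K_p$ be the
unique point to the right of all its roots at which $p'/p=N$. For two such
polynomials $p$ and $q$, the polynomial
\[
(p\boxplus q)(z)=\frac1{N!}\sum_{l=0}^Np^{(l)}(z)\,q^{(N-l)}(0)
\]
is real-rooted, and $\mathcal K_{p\boxplus q}\le\mathcal K_p+\mathcal K_q-1$
(\cite{ffc}, Theorems 1.1, 1.2 and 1.7 of the first arXiv version, with $w=1$).
\end{itemize}

\textbf{Step 1}: \emph{The average of $h_\pi$ has only negative roots.} Let
$p(z)=\prod_j(z+\xi_j)$ and $q(z)=\det(z\I+\Y)$. Both have only negative roots. By
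(\ref{trace}) and (\ref{XY}),
\begin{equation}
\frac{p'(0)}{p(0)}=\frac{\tr\bG}\alpha=N,\qquad
\frac{q'(0)}{q(0)}=\tr\Y^{-1}=\frac{N\rho+\tr\B}{\rho+\alpha}=N.
\end{equation}
Thus $\mathcal K_p=\mathcal K_q=0$, and by (F3) all roots of $p\boxplus q$ are less
than $-1$. Expanding in the principal minors of $\Y$,
\begin{equation}
\det(z\I+\X_\pi+\Y)=\sum_{S}\det(\Y_{S,S})\prod_{j\notin S}(z+\xi_{\pi(j)}).
\end{equation}
For $|S|=l$, the average of the product over all $\pi$ is $(N-l)!\,p^{(l)}(z)/N!$.
Moreover, $(N-l)!\sum_{|S|=l}\det(\Y_{S,S})=q^{(N-l)}(0)$. So the average of
$h_\pi(z)$ is $(p\boxplus q)(z-1)$, whose roots are real and negative.

\textbf{Step 2}: \emph{At stage $k$, all convex combinations of the $h_{k,i}$ are
real-rooted.} Put the unused indices $i_k,\dots,i_N$ in positions $k,\dots,N$, and
let $w_k,\dots,w_N$ be the weights of a convex combination. For $l=k+1,\dots,N$ in
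turn, independently swap the contents of positions $k$ and $l$ with probability
$w_l/(w_k+\dots+w_l)$, where $0/0=0$. Position $k$ then holds $i_l$ with
probability $w_l$. Repeat the procedure with equal weights to fill position $k+1$,
then position $k+2$, and so on. This puts the remaining indices in a uniformly
random order. Hence $\sum_lw_lh_{k,i_l}$ is the expectation of $h_\pi$ under a fixed
sequence of independent random swaps.

Apply (F1) to $\det(\Diag(z_1,\dots,z_N)+\Y-\I)$ once for each swap, from the last
to the first. We obtain a stable polynomial $f$ with real coefficients such that
\begin{equation}
\sum_lw_lh_{k,i_l}(z)=f\big(z+\xi_{\pi(1)},\dots,z+\xi_{\pi(k-1)},
z+\xi_{i_k},\dots,z+\xi_{i_N}\big).
\end{equation}
The right side has real coefficients and no root in the open upper half-plane, so
it is real-rooted.

\textbf{Step 3}: \emph{The algorithm succeeds.} A monic real-rooted polynomial has
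only negative roots if and only if all its coefficients are positive. At stage $k$,
the average of the $h_{k,i}$ over $i$ is the polynomial selected at stage $k-1$, or
that of Step 1 if $k=1$. By induction it has only negative roots. By Step 2 and
(F2), so does some $h_{k,i}$. Thus Line 2 of Algorithm 2 can be carried out, and
any polynomial it selects has only negative roots. At $k=N$ the selected polynomial
is $h_\pi$ itself, so $\X_\pi+\Y\succ\I$.

Now $\X_\pi=\alpha\bG^{-1}$ and
$\Y=\frac{\rho+\alpha}\rho\big(\I-\B(\rho\I+\B)^{-1}\big)$. After multiplication by
$\rho$, the last inequality becomes
\begin{equation}
(\rho+\alpha)\,\B(\rho\I+\B)^{-1}\prec\alpha\,(\rho\I+\bG)\bG^{-1}.
\end{equation}
So the largest eigenvalue in (\ref{kappa}) at $R=\rho$ is at most
$\alpha/(\rho+\alpha)$. This is (\ref{main}), and Lemma 1 gives the convergence.

\textbf{Step 4}: \emph{Complexity.} At stage $k$, consider
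\begin{equation}
\det\big((z-1)\I+\Diag(\xi_{\pi(1)},\dots,\xi_{\pi(k-1)},a,b,\dots,b)+\Y\big).
\end{equation}
This polynomial in $(z,a,b)$ is affine in $a$ and has degree at most $N$ in $b$. It
can be interpolated from $2(N+1)$ characteristic polynomials in $O(N^4)$
operations. The determinant is affine in each diagonal entry, so $h_{k,i}$ is
obtained by setting $a=\xi_i$ and replacing each $b^l$ with $E_l/\binom{N-k}l$,
where $E_l$ is the $l$-th elementary symmetric function of the other $N-k$ unused
values $\xi_j$. This costs $O(N^2)$ for each $i$. The $N$ stages cost $O(N^5)$ in
total.

\section{Proof of Theorem 2}

Let $\bP_m$ be the projection onto the coordinates $\rev(0),\dots,\rev(m-1)$. For
an arc $J$ with $K$ elements, let $\Q_J=\F^H\Diag(\mathbf 1_J)\F$, where
$\mathbf 1_J$ is the indicator vector of $J$. We first prove an inequality of large
sieve type (cf. \cite{mont}):
\begin{equation}
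N\lmax(\bP_m\Q_J)\le m+K+\min\{m,K\}. \label{sieve}
\end{equation}

We may assume that $m,K\ge1$. Let $d\le N$ be a power of two. Bit reversal maps
each block $\{ld,\dots,(l+1)d-1\}$ onto a coset
$\{c+jN/d:0\le j<d\}$. If $\mathbf E$ is the projection onto the coordinates in
this coset, summing a geometric series gives
\begin{equation}
N\,\big|(\F\mathbf E\F^H)_{k,k'}\big|=
\begin{cases}d,&k\equiv k'\pmod d,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Since $d$ divides $N$, the arc $J$ has at most $\lceil K/d\rceil$ elements in each
residue class modulo $d$. Bounding the norm of the Hermitian $J\times J$ submatrix
by its largest absolute row sum, we get
$N\lmax(\mathbf E\Q_J)\le d\lceil K/d\rceil$. The coordinates of $\bP_m$ are
covered by $\lceil m/d\rceil$ cosets, so
\begin{equation}
N\lmax(\bP_m\Q_J)\le d\,\lceil m/d\rceil\,\lceil K/d\rceil.
\end{equation}
Let $d$ be the least power of two with $d\ge\min\{m,K\}$. One of the ceilings is
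then $1$, and the right side is at most
$\max\{m,K\}+d\le\max\{m,K\}+2\min\{m,K\}$. This proves (\ref{sieve}).

Now let $\bP=\bG(\rho\I+\bG)^{-1}$ and $\Q=\B(\rho\I+\B)^{-1}$, with eigenvalues
$a_j$ and $b_k$, respectively. By the definition of $\rho$, we have
$0<a_j\le1/2$ and $0\le b_k\le1/2$. The trace identity (\ref{trace}) becomes
\begin{equation}
\sum_j\frac{a_j}{1-a_j}=\sum_k\frac{b_k}{1-b_k}=\frac{N\alpha}\rho. \label{tr2}
\end{equation}
Let $m(s)$ be the number of $a_j$ greater than $s$, let $J(s)=\{k:b_k>s\}$, and let
$K(s)=|J(s)|$. As $a_j$ increases with the variance in position $j$, the positions
with $a_j>s$ are those of $\bP_{m(s)}$. As $b_k$ increases with $f_k$, the set
$J(s)$ is an arc or is empty. Therefore
\begin{equation}
\bP=\int_0^{1/2}\bP_{m(s)}\,ds,\qquad \Q=\int_0^{1/2}\Q_{J(s')}\,ds'.
\end{equation}
We apply subadditivity and (\ref{sieve}), bounding the minimum by $m(s)$ when
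$s'\le s$ and by $K(s')$ when $s<s'$. This gives
\begin{align}
N\lmax(\bP\Q)
&\le\int_0^{1/2}\!\!\int_0^{1/2}
\big(m(s)+K(s')+\min\{m(s),K(s')\}\big)\,ds\,ds'\nonumber\\
&\le\int_0^{1/2}\big(m(s)+K(s)\big)\Big(\frac12+s\Big)ds\nonumber\\
&=\frac12\sum_j(a_j+a_j^2)+\frac12\sum_k(b_k+b_k^2).
\end{align}
We have $a+a^2\le a/(1-a)$ on $[0,1)$, strictly for $a>0$. By (\ref{tr2}), the last
expression is less than $N\alpha/\rho$. Hence $\kappa(\rho)<1$, and Lemma 1
completes the proof.

\section{Proof of Theorem 3}

Let $\bar h=\tr(\bH)/N$ and $\bar v=\sum_jv_j/N$. Lines 3 and 5 of Algorithm 1 give
$1/\tau_q\le\bar h$ and $\tau_x\le\bar v$. Let $\w$ be a unit vector supported on
positions that all have variance $v_+$. On these positions, the diagonal of
$\tau_q\bG(\I+\bG)^{-1}$ equals $(1/v_++2/\tau_q)^{-1}$. Also,
$\B(\I+\B)^{-1}=\tau_x\bH(\I+2\tau_x\bH)^{-1}$. Using $\w$ as a test vector in
(\ref{lmax}), we obtain
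\begin{equation}
\kappa(1)\ge\frac{\w^H\bH\w}{(1/v_++2\bar h)(1+2\bar v\|\bH\|)}. \label{low}
\end{equation}
By Lemma 1, UT-AMP diverges whenever the right side exceeds $1$.

In the example of Section III, take $\w$ constant on the twelve adjacent positions.
Then $\w^H\bH\w=15$, $\bar h=6$, $\|\bH\|=16$ and $\bar v\le1/256$, so
$\kappa(1)\ge120/117>1$.

\textbf{Part (a)}. Let $h_*$ be the maximum of
$|\sum_lc_le^{-\mathrm il\omega}|^2/\sigma^2$, attained at $\omega_*$. For $N\ge L$,
we have $\|\bH\|\le h_*$ and $\bar h=\sum_l|c_l|^2/\sigma^2<h_*/2$. Suppose that
$\ell\ge L$ consecutive positions have variance $v_+$, and set
$w_j=e^{\mathrm ij\omega_*}/\sqrt\ell$ on them. At least $\ell-L+1$ entries of
$\A\w$ have squared modulus $\sigma^2h_*/\ell$, so (\ref{low}) gives
\begin{equation}
\kappa(1)\ge\frac{h_*\,(1-(L-1)/\ell)}
{(1/v_++2\bar h)\big(1+2(\delta v_++v_-)h_*\big)}.
\end{equation}
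Choose $\ell$ and $v_+$ large, and then $\delta$ and $v_-$ small, so that this
exceeds $1$. None of these choices depends on $N$.

It remains to find such a run. Fix $k$ disjoint blocks of $\ell$ consecutive
positions. As $N\to\infty$, the variances in these $k\ell$ positions converge in
distribution to independent variables, each equal to $v_+$ with probability
$\delta$. So the probability that there is no run has limit superior at most
$(1-\delta^\ell)^k$. Since $k$ is arbitrary, this probability tends to zero.

\textbf{Part (b)}. Let the large variances be in positions $j_0$, $j_0+d_1$ and
$j_0+d_2$. Let $\nu$ be the distribution on $\mathbb Z_N$ of $l_1d_1+l_2d_2$, where
$l_1$ and $l_2$ are independent and uniform on $\{0,\dots,5\}$. Take the taps
$c_j=\sqrt{\nu(j)}$. At most $36$ of them are nonzero and their squares sum to one,
so $\bar h=1$ and $\|\bH\|\le(\sum_jc_j)^2\le36$. Five of the six values of $l_i+1$
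are also values of $l_i$, so
\begin{equation}
\sum_jc_jc_{j-d_i}\ge\sum_j\min\{\nu(j),\nu(j-d_i)\}\ge\frac56,\qquad i=1,2.
\end{equation}
Let $\w$ equal $1/\sqrt3$ on the three positions. The inner product of $\A\w$ with
column $j_0$ of $\A$, which is a unit vector, is at least $(1+5/3)/\sqrt3$. Hence
$\w^H\bH\w\ge64/27>2.37$. Since $\bar v\le24/2^{16}+2^{-10}<1/720$, the denominator
in (\ref{low}) is at most $(17/8)(11/10)<2.34$.

\textbf{Part (c)}. Fix $\gamma\in(0,1)$ and $\delta=1/k$ with an integer $k\ge2$.
Let $N=kM$, and let $\W$ be an $M\times N$ matrix with independent real standard
Gaussian entries. For a set $S$ of $M$ columns, let $s_i$ be the singular values of
the square submatrix $\W_S$, and put
\begin{equation}
\phi(\W_S)=\sum_i\max\big\{s_i-(2-\gamma)\sqrt M,\,0\big\}.
\end{equation}
By the Marchenko--Pastur law, the expected empirical distribution of $s_i/\sqrt M$
tends to the quarter-circle law on $[0,2]$. So $\mathbb E\phi\ge cM^{3/2}$ for large
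$M$, with $c=c(\gamma)>0$. By the Hoffman--Wielandt and Cauchy--Schwarz
inequalities, $\phi$ is $\sqrt M$-Lipschitz in the Frobenius norm. Gaussian
concentration then gives $\Pr(\phi=0)\le e^{-c^2M^2/2}$, while there are at most
$2^{kM}$ sets $S$. In addition, $\|\W\|\le\sqrt N+2\sqrt M$ with probability at
least $1-e^{-M/2}$ (see \cite{ds} for these standard estimates).

For large $M$, there is therefore a full-rank $\W$ which obeys this norm bound and
has $\|\W_S\|>(2-\gamma)\sqrt M$ for all $S$. The matrix $\A=(\W\W^H)^{-1/2}\W$ has
orthonormal rows, and
\begin{equation}
\|\A_S\|^2\ge\frac{\|\W_S\|^2}{\|\W\|^2}
\ge\frac{(2-\gamma)^2\,\delta}{(1+2\sqrt\delta)^2}
\qquad\text{whenever }|S|=M. \label{allS}
\end{equation}

Take $\sigma^2=1$, so that $\bH$ is a projection of rank $M$. For $\theta\in(0,1)$,
set
\begin{equation}
\tau_x=\frac\theta{1-\theta},\quad \tau_q=\frac{\tau_x}{\theta\delta},\quad
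g_+=\theta^2,\quad g_-=\frac{\delta\theta(1-\theta)}{1-\delta},\quad
v_\pm=\frac{\tau_qg_\pm}{1-g_\pm}.
\end{equation}
Let $M$ variances be $v_+$ and the others be $v_-$. Then $\B=\theta\bH$,
$\alpha=\theta\delta$, and the diagonal entries of $\bG$ are $g_\pm$. These values
satisfy (\ref{trace}), so $(\tau_x,\tau_q)$ is indeed the fixed point. For any
interleaver, with $S$ the set of positions of $v_+$,
\begin{equation}
\kappa(1)\ge\frac{\theta^2}{(1+\theta^2)(1+\theta)}\,\frac{\|\A_S\|^2}\delta,
\qquad
\frac{\lmax(\bG\B)}\alpha\ge\theta^2\,\frac{\|\A_S\|^2}\delta.
\end{equation}
By (\ref{allS}), these exceed $1-\epsilon$ and $4-\epsilon$, respectively, once
$\gamma$, $\delta$ and $1-\theta$ are small enough. Lemma 1 gives
$\kappa(\rho)\ge\kappa(1)$.

\end{document}
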